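# Observer Design for Landmark-Inertial SLAM with an Exact Gyroscope: Near-Kalman Accuracy in Subpolynomial Amortised Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kalman filter for Simultaneous Localisation and Mapping (SLAM) spends quadratic time on each measurement, and faster methods give up accuracy guarantees or restrict the loop closures. This paper constructs a randomised observer for Landmark-Inertial SLAM that processes $m$ measurements and queries online in total time $m^{1+o(1)}$, with arbitrary loop closures and GNSS outages. For any fixed $\varepsilon>0$, it maintains the marginal least-squares cost of the queried states within a factor $1+\varepsilon$, at every attitude. It needs no initial estimate. Its error covariance is within $1+\varepsilon$ of the Kalman covariance when the attitude is known, and of the Cramér–Rao bound in the small-noise limit when the attitude is unknown but observable. We assume an exact gyroscope, labelled landmarks, isotropic noise with polynomially bounded weights, bounded gaps in tracking, a bounded ratio of accelerometer precision to position precision, and a measurement pattern independent of the observer's random choices.

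## I. INTRODUCTION

Landmark-Inertial SLAM (LI-SLAM) estimates a robot's state and a map from inertial measurements and body-frame landmark positions. Saha, van Goor and Banavar [1] designed an almost-globally convergent synchronous observer for this problem with intermittent GNSS, building on [2]. They point to two drawbacks of Kalman filtering: the lack of global guarantees and the quadratic cost. Their own observer carries a square auxiliary matrix with one row per landmark. It also requires every landmark to be visible at all times, and its accuracy under noise is not quantified.

The conflict between cost and accuracy is long-standing. Frese [3] asked for near-optimal uncertainty with update cost linear in the map size. Incremental smoothing [4] may refactorise much of the map at a loop closure. Sparse information filters [5] and constant-time submapping [6] have no finite-time guarantee relative to the optimal covariance. Treemap [7] takes logarithmic time on maps with small separators.

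This paper shows that, in a sampled version of the model of [1], near-optimal accuracy is possible at an amortised cost below every positive power of the problem size. The restrictions are (A1)–(A4) in Section III. The starting point is a feature of [1]: the measurements enter its auxiliary matrix through a grounded graph Laplacian that does not depend on attitude. Covariances in Laplacian problems are effective resistances [8], which connects SLAM to dynamic graph algorithms.

The graph algorithms known to us do not suffice. Those of [9], [10] answer approximate resistance queries in polynomial time per update, although they also allow deletions. Subpolynomial time is known when all updates are given in advance [10], or for one fixed pair of vertices [11]. A robot does not know which landmarks it will see next. Theorem 1 gives subpolynomial time for online insertions and arbitrary queried vertices. To our knowledge, this is new even for effective resistances.

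We use the random-walk Schur complements of [9], the recursion of [10], and resistance sampling [12]. Controlling the congestion of a vertex sparsifier follows work on shortest paths [13], and our resampling step adapts [14]. There are two new ingredients. An inequality for Schur complements (Lemma 3) lets us keep *every* marginalised vertex cheap to restore. An extrapolation argument (Lemmas 1 and 2) handles the accelerometer, whose information matrix is not a Laplacian.

Section II collects the graph tools, and Section III states the problem. Section IV presents the observer and its analysis. Two constructions are deferred to the appendices.

## II. PRELIMINARIES

Throughout, $m$ is the length of the input and $\ell=\lceil\log_2m\rceil$. Time is counted in real arithmetic operations and random draws. Weights are *polynomially bounded* if they lie in $[m^{-c},m^c]$ for a constant $c$. *With high probability* (w.h.p.) means that the failure probability can be made smaller than any fixed power of $1/m$ by adjusting constants.

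For a nonnegative quadratic function $f$ of $\xi\in\mathbb R^V$ and a set $S\subset V$, the *marginal* $f^S(\xi_S)$ is its minimum over the other coordinates. We write $f\approx_\delta f'$ if $e^{-\delta}f'\le f\le e^\delta f'$ everywhere.

### A. Electrical Networks

Graphs are connected, have positive weights $w_e$, and may have parallel edges. An edge $e=(u,v)$ has incidence vector $b_e=\mathbf 1_u-\mathbf 1_v$. The Laplacian and the effective resistance are
$$L=\sum_ew_eb_eb_e^\top,\qquad \rho(u,v)=(\mathbf 1_u-\mathbf 1_v)^\top L^+(\mathbf 1_u-\mathbf 1_v).$$
We write $|\xi|_L^2=\xi^\top L\xi$. Its marginal on a nonempty set $C$ of *terminals* is given by the Schur complement $L_C$. This is a Laplacian with the same resistances between terminals.

The random walk chooses an incident edge with probability proportional to its weight. For $v\notin C$, let $h_v^C(u)$ be the probability that the walk from $u$ visits $v$ before $C$.

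An *excursion* of $C$ is an oriented walk $\pi$ of positive length whose endpoints lie in $C$ and whose interior does not. Let $\nu(\pi)$ be the product of its edge weights divided by the product of the weighted degrees of its interior vertices, both with multiplicity. Let $b_\pi$ and $\rho(\pi)$ refer to its endpoints. The Neumann series for the Schur complement gives
$$L_C=\tfrac12\sum_\pi\nu(\pi)b_\pi b_\pi^\top .\tag{1}$$
Taking the trace against $L_C^+$ gives Foster's identity,
$$\tfrac12\sum_\pi\nu(\pi)\rho(\pi)=|C|-1.\tag{2}$$

### B. Computational Tools

We use three published results. In the first two, the graph has at most $M=O(m)$ edges and polynomially bounded weights. Preprocessing takes time $M\ell^{O(1)}$ and succeeds w.h.p.

- **(F1)** There is a linear operator, applied in time $M\ell^{O(1)}$, that maps every $d\perp\mathbf 1$ to $\bar\xi$ with $|\bar\xi-L^+d|_L\le m^{-c}|L^+d|_L$, for any fixed $c$. (Apply Richardson iteration with the preconditioner of [15].)
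- **(F2)** Estimates satisfying $\rho\le\tilde\rho\le2\rho$ for all pairs can be evaluated in time $O(\ell)$ each [12].
- **(F3)** If independent $n\times n$ matrices satisfy $0\preceq Y_i\preceq I/\Lambda$ and $\sum\mathbb EY_i\preceq I$, then $\Pr(\|\sum(Y_i-\mathbb EY_i)\|>\eta)\le2ne^{-\Lambda\eta^2/3}$ for $0<\eta\le1$ [16].

## III. PROBLEM DESCRIPTION

### A. LI-SLAM Dynamics and Measurements

With unit time step, the robot's attitude, velocity and position satisfy
$$R_k=R_{k-1}\exp(\Omega_k^\times),\qquad v_k=v_{k-1}+R_ka_k+g\mathbf e_3,\qquad x_k=x_{k-1}+v_k .$$
The initial state and the static landmarks $p_i$ are unknown. The gyroscope measures $\Omega_k$. The accelerometer measures $a_k$, which we use for $k\ge2$, since $a_1$ only determines $v_0$. At each time $k\ge0$, any subset of the landmark, GNSS and magnetometer measurements
$$y_{ki}=R_k^\top(p_i-x_k),\qquad y_k^x=x_k,\qquad y_k^m=R_k^\top\mathring y_m$$
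may be available.

After the measurements of a time $k\ge1$, the user may make *queries*. A query names a set $S$ of at most a fixed number of robot positions and previously seen landmarks. The observer must estimate these and the attitude before it receives further input. Querying $x_k$ and $x_{k-1}$ also gives $v_k$. Let $m$ be the total number of measurements and queries.

**Definition 1.** Step $k\ge1$ is *tracked* if some landmark is measured at both times $k-1$ and $k$, or GNSS is available at both.

We make four assumptions, with constants $T$ and $B$.

- **(A1)** The gyroscope is exact, the sensors have no biases, and the landmarks are labelled.
- **(A2)** Every other measurement $e$ has a known, polynomially bounded scalar weight $w_e$. The accelerometer weight is a common value $w_a$, and $w_a\le Bw_e$ for all landmark and GNSS measurements.
- **(A3)** Step 1 is tracked, and so is at least one of any $T$ consecutive steps.
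- **(A4)** The *pattern*, meaning the measurements taken, their weights and the queries, is fixed in advance. The observer initially knows only $m$, $T$, $B$ and the bound on the weights.

No landmark has to be revisited, any landmark may be, and GNSS outages may have any length. In statistical statements, the measurements have independent additive noises $\mathcal N(0,\sigma^2w_e^{-1}I_3)$.

### B. Graph Interpretation

By (A1), $R_k=RQ_k$, where $Q_k$ is known and $R=R_0$ is not. Introduce one vertex for each robot position and landmark. At the first GNSS fix, add a vertex $o$ for the origin. The *anchor* is $o$ if it exists, and $x_0$ otherwise. Positions are taken relative to the anchor, which is included in every query.

Expressed in the inertial frame, each residual has the form $\sum_ub_e(u)x_u-Rz_e^B-z_e^0$:

| Measurement | $\sum_ub_e(u)x_u$ | $z_e^B$ | $z_e^0$ |
|---|---|---|---|
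| landmark | $p_i-x_k$ | $Q_ky_{ki}$ | $0$ |
| GNSS | $x_k-x_o$ | $0$ | $y_k^x$ |
| magnetometer | $0$ | $Q_ky_k^m$ | $-\mathring y_m$ |
| accelerometer | $x_k-2x_{k-1}+x_{k-2}$ | $Q_ka_k$ | $g\mathbf e_3$ |

Let $\mathcal C(R,x)$ be the weighted sum of squared residuals received so far. Its minimisers are the maximum-likelihood estimates. Define the scalar cost
$$F(\xi,y)=\sum_ew_e(b_e^\top\xi-y_e)^2 .\tag{3}$$
Let $Z$ have rows $z_e=(z_e^B,z_e^0)\in\mathbb R^6$, and let $x^j$ collect the $j$th coordinates of all positions. Then
$$\mathcal C(R,x)=\sum_{j=1}^3F(x^j,Z\theta_j),\qquad\theta_j=(R^\top\mathbf e_j,\mathbf e_j).\tag{4}$$
The quadratic form $F$ depends only on the pattern. We call a form of type (3) a *graph cost* if every $b_e$ is an incidence vector.

## IV. OBSERVER DESIGN

### A. Observer Architecture

For each query we will construct a quadratic form $\tilde F(\xi_S,y)$, independent of the measured values, such that
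$$|\tilde F-F^S|\le\tfrac\varepsilon3F^S\quad\text{for all }(\xi_S,y).\tag{5}$$
Only its restriction to $y=Z\theta$ is stored. This is a form in $|S|+6$ variables.

Set the anchor to zero and minimise over the rest of $\xi_S$. This gives $\xi_u=(\zeta_u,\chi_u)^\top\theta$ with $\zeta_u,\chi_u\in\mathbb R^3$, and a minimum value $\theta^\top A\theta$. Writing $A$ in $3\times3$ blocks,
$$\sum_j\theta_j^\top A\theta_j=\operatorname{tr}A+2\operatorname{tr}(RA_{12}).$$
The observer returns $\hat RQ_k$ and $\hat x_u(\hat R)$, where
$$\hat R\in\arg\min_{R\in\mathbf{SO}(3)}\operatorname{tr}(RA_{12}),\qquad\hat x_u(R)=R\zeta_u+\chi_u.\tag{6}$$
This is Wahba's problem [17], solved by one $3\times3$ singular value decomposition. Thus (6) globally minimises $\tilde{\mathcal C}=\sum_j\tilde F(x_S^j,Z\theta_j)$.

### B. Design of the Marginal Cost

#### 1) Accelerometer terms

**Lemma 1.** Let $\kappa=32T^2(1+B)$. There is a quadratic form $\Phi(\xi,y)$ with $0\le\Phi\le\kappa F$ such that, for every $s>1$, $F+sΦ$ is the sum of a graph cost and the magnetometer terms. The graph is connected. Its edges and their values are generated online in constant time per measurement.

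*Proof.* Write $\xi_k$ for the coordinate of $x_k$. The accelerometer residual is $\alpha_k=\xi_k-2\xi_{k-1}+\xi_{k-2}-y_k^a$.

At a tracked step, the difference of two landmark or GNSS residuals has the form $\xi_k-\xi_{k-1}-\bar v_k$, with $\bar v_k$ linear in $y$. At an untracked step, put $\bar v_k=\bar v_{k-1}+y_k^a$. In both cases let $\delta_k=\xi_k-\xi_{k-1}-\bar v_k$, and define
$$\Phi=w_a\sum_{k\ge2}(\alpha_k+2\delta_{k-1})^2 .$$

At untracked steps $\delta_k=\delta_{k-1}+\alpha_k$. Hence $\delta=N\delta+u$, where $u_k=\delta_k$ at tracked steps, $u_k=\alpha_k$ otherwise, and $N$ is a partial shift. By (A3), the $T$th power of $N$ vanishes, so $|\delta|\le T|u|$.

Each landmark or GNSS residual is used at no more than two steps. Hence $w_a|u|^2\le\max(1,4B)F$, and
$$\Phi\le2F+8T^2\max(1,4B)F\le\kappa F .$$

Finally, with $\alpha=\alpha_k$ and $\delta=\delta_{k-1}$,
$$\alpha^2+s(\alpha+2\delta)^2=2(\alpha+\delta)^2+2\delta^2+(s-1)(\alpha+2\delta)^2 .$$
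The three terms on the right are squared residuals of the edges $(x_k,x_{k-1})$, $(x_{k-1},x_{k-2})$ and $(x_k,x_{k-2})$. Insert them first at each time $k\ge2$. At time 1, insert first the measurement that makes the step tracked. The graph then stays connected. ∎

The desired cost corresponds to $s=0$. We reach it by extrapolating from $s>1$.

**Lemma 2.** For $q\ge3$ and $j=1,\dots,q$, let $s_j=1+j/q$ and $\omega_j=\prod_{i\ne j}s_i/(s_i-s_j)$. Then $\sum_j|\omega_j|\le(4e)^q$, and
$$\Big|F^S-\sum_j\omega_j(F+s_j\Phi)^S\Big|\le4\kappa^2\Big(\frac{2\kappa}{1+2\kappa}\Big)^{q-2}F^S .$$

*Proof.* We have $|\omega_j|\le(2q)^{q-1}/((j-1)!\,(q-j)!)$. The sum is therefore at most $(4q)^{q-1}/(q-1)!\le(4e)^q$.

Fix $(\xi_S,y)$ and put $\varphi_0=F^S(\xi_S,y)$. Since $F\ge(F+2\Phi)/(1+2\kappa)$, connectivity makes $F$ positive definite in the remaining coordinates. After an affine change of these coordinates,
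$$F=\varphi_0+|u|^2,\qquad\Phi=g_0+2g_1^\top u+u^\top\Gamma u .$$
The bounds $0\le\Phi\le\kappa F$ give $0\preceq\Gamma\preceq\kappa I$ and $|g_1|^2\le\kappa g_0\le\kappa^2\varphi_0$. Minimising over $u$,
$$(F+s\Phi)^S=\varphi_0+sg_0-s^2g_1^\top(I+s\Gamma)^{-1}g_1 .$$

The $\omega_j$ are the Lagrange weights for evaluation at zero, so they are exact on polynomials of degree below $q$. It remains to bound their error on $s^2/(1+\mu s)$ for each eigenvalue $\mu\in(0,\kappa]$ of $\Gamma$. This function is $\mu^{-2}/(1+\mu s)$ plus an affine function of $s$.

If $p$ interpolates $1/(1+\mu s)$, then $1-(1+\mu s)p(s)$ vanishes at the $q$ nodes and equals 1 at $-1/\mu$. The error at zero is therefore
$$\mu^{-2}\prod_j\frac{\mu s_j}{1+\mu s_j}\le4\Big(\frac{2\kappa}{1+2\kappa}\Big)^{q-2}.$$
Expanding $g_1$ in eigenvectors of $\Gamma$ completes the proof. ∎

#### 2) The cost of restoring a vertex

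A loop closure brings a marginalised vertex back into the problem. For $U$ disjoint from $C$, define
$$c_U(C)=\tfrac12\sum\nu(\pi)\rho(\pi),$$
summed over the excursions of $C\cup U$ with an endpoint in $U$. This quantity will control how many edges must be added to a sparse approximation of $L_C$ when $U$ is restored. Write $c_v$ for $c_{\{v\}}$.

**Lemma 3.** For nonempty $C$ and distinct $u,v\notin C$:

- (a) $c_v(C)\ge1$, with equality if $|C|=1$;
- (b) $c_U(C)\le\sum_{v\in U}c_v(C)$;
- (c) $c_v(C\cup\{u\})\le c_v(C)+h_v^C(u)$.

*Proof.* The excursions of $C$ that avoid $U$ are exactly the excursions of $C\cup U$ with both endpoints in $C$. Subtracting the two instances of (2) gives
$$c_U(C)-|U|=\tfrac12\sum_{\pi\text{ of }C,\ \pi\text{ meets }U}\nu(\pi)\rho(\pi).$$
The right side is nonnegative, subadditive in $U$, and zero if $|C|=1$. This proves (a) and (b).

For (c), let $\Gamma$ be the inverse of $L$ grounded at $v$, extended by zero. Then
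$$\rho(v,z)-\rho(v,z')+\rho(z,z')=2\Gamma(z,z)-2\Gamma(z,z').$$
Put $\rho_v=\rho(v,\cdot)$ and $\phi(z)=\sum_{e\ni z}w_e\rho(e)-2$. Summing the identity over the edges at $z$, with their weights, gives
$$-L\rho_v=\phi+2\cdot\mathbf 1_v .$$
This is the known resistance-curvature identity [18].

The vector $Lh_v^C$ is supported on $C\cup\{v\}$. Its entry at $t\in C$ is minus the weight of $(v,t)$ in $L_{C\cup\{v\}}$. Therefore
$$c_v(C)=-\rho_v^\top Lh_v^C=2+\phi^\top h_v^C.\tag{7}$$
By the strong Markov property, $h_v^C=h_v^{C\cup\{u\}}+h_v^C(u)\,h_u^{C\cup\{v\}}$. Since $\phi$ depends on neither $v$ nor $C$, (7) gives
$$c_v(C\cup\{u\})=c_v(C)+h_v^C(u)\big(2-c_u(C\cup\{v\})\big).$$
By (a), the last factor is at most 1. ∎

#### 3) A sparse marginal that changes slowly

Fix a graph with at most $M=O(m)$ edges and polynomially bounded weights. Let $2\le\beta\le M$ and $K=\lceil M/\beta\rceil$. Let $C_0$ consist of the endpoints of $K$ independent, uniformly chosen edges.

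A sequence of $O(K)$ vertices is *requested* online. An edge may be declared *deleted* once both its endpoints have been requested, and $L_{\rm del}$ is the Laplacian of the deleted edges. Requests and deletions are independent of the random choices made here. In the next two lemmas, $c_v$ and $L_C$ refer to the fixed graph, including its deleted edges.

**Lemma 4.** W.h.p., in total time $M(\beta\ell)^{O(1)}$, one can maintain an increasing set $C\supset C_0$ that contains all requests and has size $O(K)$. Initially and after each request,
$$c_v(C)=O(\ell^4)\quad\text{for every }v\notin C .$$

**Lemma 5.** Let $m^{-O(1)}\le\eta\le1$. W.h.p., in total time $M(\beta\ell/\eta)^{O(1)}$, one can also maintain a graph $H$ on $C$ whose Laplacian $\tilde L$ satisfies
$$(1-\eta)L_C\preceq\tilde L+L_{\rm del}\preceq(1+\eta)L_C .$$
Only $O(K\ell^5/\eta^2)$ edges are ever placed in $H$.

The proofs are in Appendices I and II. The essential point is that the number of edges created per request has no factor $\beta$. This allows a recursion with subpolynomial overhead.

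### C. Observer Analysis

**Theorem 1.** Consider a fixed sequence of $m$ edge insertions and queries, revealed online. The graph is always connected and has polynomially bounded weights. Each edge carries a row $z_e\in\mathbb R^r$, and each query is a nonempty vertex set $S$, with $r,|S|=O(1)$. Let $F_t$ be the graph cost after operation $t$, and let $1/m\le\varepsilon\le1/4$.

There is a randomised algorithm that, w.h.p., answers every query with the restriction to $y=Z\theta$ of a quadratic form $\tilde F_t\approx_\varepsilon F_t^S$. The forms $\tilde F_t$ and the success event do not depend on $Z$. The total time is
$$m\exp\Big(O\big(\sqrt{\log m\,\log(\varepsilon^{-1}\log m)}\big)\Big).$$

Taking $y=0$ and $S=\{u,v\}$ gives $F_t^S=(\xi_u-\xi_v)^2/\rho(u,v)$. The theorem therefore includes online effective resistance queries for all pairs.

*Proof.* We treat $y$ as a formal variable. Every stored quantity that depends on $y$ is a linear or quadratic form in it, and no branch depends on such a quantity. Storing only the restrictions to $y=Z\theta$ costs a factor $O(r^2)$.

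*Step 1: normalisation.* The edges that introduce new vertices form a spanning tree. Let $\xi^0(y)$ fit these edges exactly; it is computed online. Shift $\xi$ by $\xi^0$, and undo the shift when answering a query.

At the new origin, each residual is a signed sum of the optimal residuals around a cycle. Hence
$$F_t(0)\le m^{O(1)}\min_\xi F_t(\xi)\quad\text{for every }y.\tag{8}$$

*Step 2: models and epochs.* A *model* at time $t$ is a function
$$f_t(\xi)=\xi^\top L_t\xi-2d_t^\top\xi+k_t$$
on a subset $V_t$ of the vertices. Here $L_t$ is the Laplacian of an explicit graph, $d_t$ is linear in $y$, and $k_t$ is quadratic in $y$. The model is *$\delta$-accurate* if $f_t\approx_\delta F_t^{V_t}$. We will keep $\delta\le1/4$. Setting $y=0$ shows that its graph is then connected, with resistances within a constant factor of the original ones.

A *change* inserts a vertex, inserts or deletes an edge, or rewrites an entry of $d_t$. It *touches* the vertices involved. A query counts as rewriting the entries in $S$. The scalar $k_t$ is passed along at every time.

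An *epoch of size $M$* is a sequence of models with increasing vertex sets, in which the initial edges and all changes number at most $M$. The input is a $0$-accurate epoch of size $O(m)$. Since measurements only accumulate, $F_\tau^{V_\tau}\le F_t^{V_t}$ for $\tau\le t$ in an epoch. Thus
$$f_\tau\le e^{2\delta}f_t\le2f_t .\tag{9}$$

*Step 3: reduction of an epoch.* If $M\le\beta$, answer queries by Gaussian elimination. Otherwise divide the epoch into *phases*. Start a new phase whenever the changes since the start of the current one exceed $K=\lceil M/\beta\rceil$, after applying all changes of that time. Any current query is repeated in the new phase. There are at most $\beta+1$ phases.

At the start $\tau$ of a phase, use (F1) to approximate a minimiser $\xi^*$ of $f_\tau$ by $\bar\xi$. By (8) and accuracy,
$$|\xi^*|_{L_\tau}^2\le f_\tau(0)\le m^{O(1)}\min f_\tau .$$
We can therefore ensure $|\bar\xi-\xi^*|_{L_\tau}^2\le(\eta/4)^2\min f_\tau$ for every $y$. It follows that
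$$\hat f_\tau(\xi):=f_\tau(\bar\xi)+|\xi-\bar\xi|_{L_\tau}^2\quad\text{satisfies}\quad|\hat f_\tau-f_\tau|\le\eta f_\tau.\tag{10}$$

Apply Lemmas 4 and 5 to the graph of $f_\tau$. Request each of its vertices when it is touched, and declare each of its edges deleted when it is deleted from the model. Let $V_t'=C\cup(V_t\setminus V_\tau)$ and $\Delta_t=f_t-f_\tau$. Since $\Delta_t$ involves only touched vertices, we can define on $V_t'$
$$f_t'(\xi)=f_\tau(\bar\xi)+(\xi-\bar\xi)_C^\top(\tilde L+L_{\rm del})(\xi-\bar\xi)_C+\Delta_t(\xi).\tag{11}$$

The quadratic part of $\Delta_t$ is $L_{\rm ins}-L_{\rm del}$, where $L_{\rm ins}$ comes from the surviving edges inserted since $\tau$. The quadratic part of (11) is thus the Laplacian $\tilde L+L_{\rm ins}$, so $f_t'$ is a model.

Each change of $f_t$, $C$ or $H$ causes $O(1)$ changes of $f_t'$, and queries are passed on. The models $f_t'$ of one phase therefore form an epoch of size at most $\gamma K$, where $\gamma=O(\ell^5/\eta^2)$. Process it recursively, with fresh randomness.

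Nothing is passed back except answers. The requests at each level are therefore independent of that level's randomness. New edges have weights $1/(\Lambda\tilde\rho)$ (Appendix II), so the weights remain polynomially bounded at every depth.

*Step 4: accuracy.* By (9) and (10), $\hat f_\tau+\Delta_t$ differs from $f_t$ by at most $2\eta f_t$. The same relative bound holds for their marginals on $V_t'$.

The marginal of $\hat f_\tau+\Delta_t$ is (11) with $(L_\tau)_C$ in place of $\tilde L+L_{\rm del}$. By Lemma 5, (10) and (9), this replacement changes the value by at most
$$\eta\hat f_\tau^C\le\eta(1+\eta)f_\tau^C\le3\eta f_t^{V_t'} .$$
Hence $|f_t'-f_t^{V_t'}|\le5\eta f_t^{V_t'}$. For $\eta\le1/20$, the model $f_t'$ is $(\delta+6\eta)$-accurate.

*Step 5: time.* Take $\eta=c\varepsilon/\ell$ for a small constant $c$, so that $\gamma=O(\ell^7/\varepsilon^2)$. Put
$$\beta=2\gamma\exp\sqrt{\ell\log\gamma}.$$
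Each level multiplies the epoch size by at most $2\gamma/\beta$. The depth is therefore $h=O(1+\sqrt{\ell/\log\gamma})$, and the accumulated error $6\eta h$ is at most $\varepsilon$.

The total size of all epochs grows by at most $(\beta+1)\cdot2\gamma/\beta\le4\gamma$ per level. The nonrecursive work is $(\beta\gamma)^{O(1)}$ per unit of size, including the base case. The total time is $m(4\gamma)^h(\beta\gamma)^{O(1)}$, which is the stated bound. There are polynomially many failure events, and a union bound completes the proof. ∎

We can now state the main result.

**Theorem 2.** Assume (A1)–(A4), and fix $T$, $B$ and $\varepsilon\in(0,1]$. The observer (6) can be implemented so that the following hold for all queries, with probability at least $1-1/m$ over its random choices.

- **(i)** The total time is $m\exp(O(\sqrt{\log m\log\log m}))=m^{1+o(1)}$, and (5) holds.
- **(ii)** For any measured values, the output extends to a trajectory and map whose cost is at most $(1+\varepsilon)\min\mathcal C$. With noise-free data, the output is exact as soon as the measurements determine $R$ and $x_S$.
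- **(iii)** For every noise level $\sigma$, the estimate $\hat x_S(R)$ evaluated at the true attitude is unbiased and Gaussian. Its covariance is at most $(1+\varepsilon)\Sigma$, where $\Sigma$ is the Kalman covariance given $R$, all measurements so far, and a diffuse prior.
- **(iv)** Suppose the Fisher matrix of the attitude and anchored positions is nonsingular. As $\sigma\to0$ with the trajectory, map and pattern fixed, the joint error of $(\hat R,\hat x_S(\hat R))$, divided by $\sigma$, converges in law to a centred Gaussian. Its covariance is at most $1+\varepsilon$ times the Cramér–Rao bound for $\sigma=1$.

The covariance bounds are matrix inequalities, conditional on the observer's random choices.

*Proof of item (i):* Choose $q=O(\kappa\log(\kappa/\varepsilon))$ so that the relative error in Lemma 2 is at most $\varepsilon/6$. Run Theorem 1 on the graph part of each $F+s_j\Phi$, with accuracy
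$$\varepsilon'=\frac{\varepsilon}{12(1+2\kappa)(4e)^q}.$$
Add the magnetometer terms exactly, since they do not involve $\xi$. Combine the $q$ answers with the weights $\omega_j$ to obtain $\tilde F$.

Since $(F+s_j\Phi)^S\le(1+2\kappa)F^S$, the errors of these runs contribute at most $2\varepsilon'(1+2\kappa)(4e)^qF^S=\frac\varepsilon6F^S$. This proves (5). Both $q$ and $\varepsilon'$ are constants, which gives the time bound. Inputs with $m<1/\varepsilon'$ are solved exactly.

*Proof of item (ii):* By (4) and (5), $\tilde{\mathcal C}$ is within a factor $1\pm\varepsilon/3$ of the marginal of $\mathcal C$, at every $(R,x_S)$. The output minimises $\tilde{\mathcal C}$, and $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. With noise-free data the minimum is zero, so the extension reproduces every measurement.

*Proof of item (iii):* Let $r$ be the vector of weighted residuals $\sqrt{w_e}(b_e^\top\xi-y_e)$. Then $F^S=|\Pi r|^2$, where $\Pi$ is the orthogonal projection that annihilates the columns of the eliminated variables. By (5), $\tilde F$ is nonnegative and vanishes wherever $\Pi r=0$. Hence
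$$\tilde F=(1-\varepsilon/3)\,(\Pi r)^\top W(\Pi r),\qquad I\preceq W\preceq(1+\varepsilon)I,$$
for a matrix $W$ on the range of $\Pi$ that does not depend on the measured values.

Stack the three spatial coordinates. By isotropy, $r=\sigma n$ at the true state, with $n$ standard Gaussian. Let $J$ be the Jacobian of $\Pi r$ in the free coordinates of $x_S$. The estimation error is $-\sigma(J^\top WJ)^{-1}J^\top W\Pi n$. Since $W^2\preceq(1+\varepsilon)W$, its covariance is at most
$$(1+\varepsilon)\sigma^2(J^\top WJ)^{-1}\preceq(1+\varepsilon)\sigma^2(J^\top J)^{-1}=(1+\varepsilon)\Sigma.\tag{12}$$

*Proof of item (iv):* We first show that noise-free data admit only one attitude of zero cost. Suppose $R'\ne R$ is another, and let $u$ be the axis of $R'R^\top$. The matrix with rows $z_e^B$ then maps the row space of $R'-R$ into the range of the matrix with rows $b_e$.

The matrices $R'-R$ and $u^\times R$ have the same row space, namely $(R^\top u)^\perp$. An infinitesimal rotation about $u$ can therefore be cancelled by a change of positions. This contradicts nonsingularity.

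Now include the attitude coordinates in $J$, evaluated at the true state and noise-free data. Then $J^\top J$ is the marginal Fisher matrix for $\sigma=1$. The noise-free minimum of $\tilde{\mathcal C}$ is thus unique and nondegenerate.

By compactness of $\mathbf{SO}(3)$ and the implicit function theorem, the global minimiser is a smooth function of nearby data. Its error is $-\sigma(J^\top WJ)^{-1}J^\top W\Pi n+o(\sigma)$ for each $n$, and the calculation (12) applies. ∎

## V. CONCLUSION

Under (A1)–(A4), LI-SLAM admits an observer that needs no initial estimate, has accuracy arbitrarily close to optimal in the sense of Theorem 2, and takes subpolynomial amortised time for every pattern of loop closures. The attitude-free structure seen in [1] reduces the nonlinear part to a single Wahba problem. The remaining linear part is handled by keeping every marginalised vertex cheap to restore.

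The result is asymptotic. The constants are large, and no implementation or simulation is reported. Individual steps can be slow, and memory grows with the number of measurements. Gyroscope noise and anisotropic landmark noise couple the three spatial coordinates and are not covered.

## APPENDIX I: PROOF OF LEMMA 4

*Short walks.* Let $D=\lceil c_0\beta\ell\rceil$, with $c_0$ a large integer constant. Call a walk *long* if the vertices it visits before reaching $C_0$ have more than $D$ incident edges.

For a fixed trajectory, this requires all $K$ sampled edges to miss a particular set of more than $D$ edges. The probability is at most $e^{-DK/M}\le e^{-c_0\ell}$. By Markov's inequality and a union bound, w.h.p. $C_0$ is such that the walk from every vertex is long with probability at most $p_0=e^{-c_0\ell/2}$. We condition on such a set.

Of each walk we record only the first traversal of each edge, in order and with direction. Given the edges already traversed and the current vertex, the law of the next new traversal solves an absorbing Markov chain with $O(D)$ states. A record is therefore generated, or the walk is found to be long, in time $D^{O(1)}$, whatever the weights.

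*Loads.* For a set $S$ and $v\notin C$, define
$$\lambda_v(S\mid C)=\sum_{u\in S}h_v^C(u).$$
It decreases as $C$ grows. We need estimates with
$$\lambda_v/2-1\le\hat\lambda_v\le2\lambda_v+1\quad\text{for all }v\notin C.\tag{13}$$
There are two ways to obtain them w.h.p.

- *Global method.* Let $\Gamma$ be the inverse of $L$ grounded at $C$, extended by zero. Then $\lambda_v=(\Gamma\mathbf 1_S)(v)/\Gamma(v,v)$. Apply (F1) and (F2) to the graph with $C$ contracted. This takes time $M\ell^{O(1)}$.
- *Local method, for $C\supset C_0$.* Run $c_0\ell$ walks from each vertex of $S$. Count those that visit $v$ before $C$, and divide by $c_0\ell$. W.h.p. none is long, and Chernoff's inequality gives (13). Unvisited vertices have estimate zero, so the time is $|S|D^{O(1)}$.

*Reducing the loads.* Given $S$ and a nonempty base set $C_*$, we construct $S'$ with
$$|S'|\le\frac{|S|}{2\ell},\qquad\lambda_v(S\mid C_*\cup S')=O(\ell^2)\quad\text{for all }v\notin C_*\cup S'.\tag{14}$$
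Put $n_0=c_0\ell$, $q=\lfloor|S|/(2\ell n_0)\rfloor$ and $\Theta=8\ell n_0$. If $q=0$, take $S'=\emptyset$.

Otherwise, start with $S'$ empty and all vertices active, and repeat the following $n_0$ times.

1. Estimate the loads relative to $C_*\cup S'$.
2. Deactivate the vertices of $C_*\cup S'$ and those with $\hat\lambda_v\le2\Theta+1$.
3. If the active set $\mathcal A$ is nonempty, add $q$ independent uniform elements of it to $S'$.

A walk visits, in expectation, at most $\sum_{j=1}^{|\mathcal A|}(1-j/|\mathcal A|)^q\le|\mathcal A|/q$ distinct active vertices before it meets a sampled one. The expected total load on $\mathcal A$ after sampling is thus at most $|S||\mathcal A|/q\le\Theta|\mathcal A|/2$.

By (13), a vertex that stays active has load above $\Theta$. The active set therefore halves in expectation in each round, and w.h.p. becomes empty. A nonterminal has load at most $4\Theta+4$ when it is deactivated, and its load never increases. This proves (14).

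*Closure.* Given $U$, set $S_0=U$ and $S_{i+1}=S_i'$, always with the same base $C_*$. These sets become empty after $O(\ell)$ steps. Their union $\bar U$ has size at most $(1+1/\ell)|U|$.

Let $C\supset C_*$, and add the sets $S_i$ to $C$ in decreasing order of $i$, one vertex at a time. When $S_i$ is added, $C_*\cup S_{i+1}$ is already present. Lemma 3(c) and (14) then give
$$c_v(C\cup\bar U)\le c_v(C)+O(\ell^3)\quad\text{for all }v\notin C\cup\bar U.\tag{15}$$

*Online maintenance.* Initially, let $C_1$ be the closure of $C_0$, with one of its vertices as the base and using the global method. Lemma 3(a) and (15) give $c_v(C_1)=O(\ell^3)$. All later closures use the base $C_1$ and the local method.

Each request forms a singleton block of rank zero, which is its own closure. Whenever two blocks have equal rank, replace them by the closure of their union, with rank one higher. Let $C$ be the union of $C_1$ and the current blocks.

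This set only grows. A block of rank $j=O(\ell)$ has size at most $2^j(1+1/\ell)^j=O(2^j)$. This gives $|C|=O(K)$ and the time bound. There are $O(\ell)$ blocks at any moment, and applying (15) once for each gives $c_v(C)=O(\ell^4)$. ∎

## APPENDIX II: PROOF OF LEMMA 5

*Construction.* Compute $\tilde\rho$ by (F2). Put $\Lambda=\lceil c_0\ell/\eta^2\rceil$ and $n_1=\Lambda(2D+1)$. Order the edges by weight, breaking ties arbitrarily.

For each orientation $(a,b)$ of each edge $e$, draw $n_1$ independent *samples*. A sample consists of a walk from $a$, a walk from $b$, and a uniform number in $[0,1]$. Both walks run until they reach $C_0$. Discard the sample if either walk is long.

For the current set $C$, stop both walks at their first vertex in $C$. The reversed first walk, the edge $e$ and the second walk form an excursion $\pi$. Call the sample *valid* if this traversal of $e$ is the first traversal of the lightest edge of $\pi$. Validity and the endpoints of $\pi$ can be read from the records.

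A valid sample is *kept* if $e$ is not deleted and its uniform number is below
$$p=\frac{\Lambda w_e\tilde\rho(\pi)}{2n_1}.$$
It then contributes to $H$ an edge of weight $1/(\Lambda\tilde\rho(\pi))$ between the endpoints of $\pi$. Such an excursion uses at most $2D+1$ distinct edges, all of weight at least $w_e$. Hence $w_e\rho(\pi)\le2D+1$, and $p\le1$.

*Accuracy.* The sets $C$ and the deletions are independent of the samples, so we condition on them. First ignore discards and deletions, and count each valid sample with its mean weight $w_e/(2n_1)$.

Every excursion $\pi$ is valid for exactly one oriented edge $e$. A sample of that edge produces it as a valid sample with probability $\nu(\pi)/w_e$. By (1), the mean Laplacian is $L_C$.

A deleted edge has both endpoints in $C$. Its samples produce only the edge itself, so omitting them subtracts exactly $L_{\rm del}$ from the mean.

Any valid sample, long or not, has $w_e\rho(\pi)\le M$ and $b_\pi b_\pi^\top\preceq\rho(\pi)L_C$. Discards therefore subtract a positive semidefinite matrix bounded by $2M^2p_0L_C\preceq(\eta/2)L_C$.

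Each kept edge contributes at most $L_C/\Lambda$. Apply (F3), after normalising by $L_C$ on its range. W.h.p., $\tilde L$ differs from its mean by at most $(\eta/2)L_C$. A union bound over all states proves the spectral estimate.

*Number of edges.* By (2), the expected initial number of kept samples is at most $2\Lambda|C|=O(\Lambda K)$.

Suppose a request enlarges $C$ to $C\cup U$, with $U$ nonempty and disjoint from $C$. A sample changes only if its new excursion has an endpoint in $U$. By Lemma 3(b) and Lemma 4, the expected number of new edges is at most
$$2\Lambda c_U(C)\le2\Lambda\sum_{v\in U}c_v(C)=O(\Lambda\ell^4|U|).$$
Each of these counts is a sum of independent indicators, so the same bounds hold w.h.p. up to a constant. The sets $U$ have total size $O(K)$, and deletions create no edges. The total is $O(K\ell^5/\eta^2)$.

*Time.* There are at most $2Mn_1$ samples. Each vertex stores the samples that visit it. As $C$ grows, each sample is revisited $O(D)$ times, at cost $D^{O(1)}$ each. The total time is $M(\beta\ell/\eta)^{O(1)}$. ∎
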